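# The Price of Positive Definiteness in High-Dimensional Dynamic Covariance Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The thresholded random forest estimator of Yu, Zhou, Zhang, Chen and Zhu (2025) has no false positives with high probability, and a diagonal shift makes it positive definite. After the shift, its error bounds in the max and squared Frobenius norms are worse by a factor equal to the effective row sparsity. This paper shows that the factor is unavoidable: every positive semidefinite estimator whose false discovery proportion stays away from one must pay it. At some sparsity levels, all such estimators are inconsistent over well-conditioned Gaussian models on which thresholding is consistent. We also determine the minimax Frobenius rate for every number $f$ of false positives allowed per row. The excess squared error falls like $1/(f+1)$, and this rate is attained by Kadison–Singer rounding. In the max norm, for a range of sparsity levels, the gain is only $\sqrt{f+1}$ up to logarithms. The results also cover static covariance matrices.

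## 1 Introduction

Consider $n$ independent copies of $(Y,U)$, where $Y\in\mathbb R^p$ is a response, $U\in[0,1]^d$ is a covariate vector and $p\ge n$. The target is $\Sigma(u)=\operatorname{Cov}(Y\mid U=u)$, whose rows satisfy $\sum_l|\sigma_{jl}(u)|^q\le c_0$ for some $q\in[0,1)$. One would like an estimate that is accurate, is positive definite, and reports no association where none exists.

Yu et al. (2025) threshold a random forest estimate whose entrywise error is of order $\lambda_n$. With high probability the result has no false positives, and its squared Frobenius error per row is of order $c_0\lambda_n^{2-q}$. They then add a multiple of the identity to obtain positive definiteness. This step matters: in their stock data it lowers the annualized standard deviation of the minimum-variance portfolio from 1681.68% to 6.15%. However, their max-norm and Frobenius bounds deteriorate to $c_0\lambda_n^{1-q}$ and $c_0^2\lambda_n^{2-2q}$. Since a diagonal shift is a crude correction, one might expect a better one to remove the loss.

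We prove that the loss is intrinsic. Let $r_n=(\log p/n)^{1/(d+2)}$ be the best possible entrywise accuracy. When $c_0r_n^{1-q}\le1$, the optimal rates over all estimators are as follows.

| Requirement | Max norm | Squared Frobenius norm per row |
|---|---|---|
| No false positives | $r_n$ | $c_0r_n^{2-q}$ |
| Positive definite | $r_n$ | $c_0r_n^{2-q}$ |
| Both | $c_0r_n^{1-q}$ | $c_0^2r_n^{2-2q}$ |
| Positive definite, at most $f$ false positives per row | See Theorems 2 and 3 | $c_0r_n^{2-q}+c_0^2r_n^{2-2q}/(f+1)$ |

Our contributions are the last two rows. First, we prove a lower bound that persists even if 99% of the reported associations may be false. Second, we give a correction that attains the whole Frobenius trade-off and applies to any pilot estimator, including the forest. Third, we show that its weaker gain in the max norm is also necessary, up to logarithms, in a range of sparsity levels.

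### 1.1 Related work

Covariance thresholding was analyzed by Bickel and Levina (2008) and Rothman et al. (2009). Cai and Zhou (2012) established static minimax rates with no constraint on the reported support. Chen and Leng (2016) developed the dynamic theory for one covariate, including the shift used by Yu et al. (2025).

Rothman (2012), Xue et al. (2012) and Liu et al. (2014) obtain sparse positive definite estimators by convex optimization. Closest to our question, Choi et al. (2019) restore positive definiteness without changing the support. They retain the Frobenius rate under an extra assumption on the eigenvalue errors of the pilot, their (A2). Our lower bound shows that some extra assumption is needed by every such method.

Guillot and Rajaratnam (2012) characterize when thresholding preserves positivity, and Damase and Pascoe (2026) bound the faithfulness of positivity-preserving entrywise thresholding maps. These results concern particular operations. We know of no earlier lower bound for this conflict that covers all estimators. Song and Cheng (2023) study the false discoveries of minimax estimators of sparse vectors, where there is no positivity constraint.

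Our upper bound uses the max-norm projection idea of Datta and Zou (2017) and the theorem of Kyng et al. (2020), which strengthens the Kadison–Singer theorem of Marcus et al. (2015). Sparsifying through a rank-one decomposition is a known technique; see Batson et al. (2012) and Bansal et al. (2019). The counting argument in Lemma 4 is in the spirit of matrix rigidity (Valiant, 1977).

### 1.2 Notation

We write $\|\cdot\|_{\max}$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the max, spectral and Frobenius norms, and $A\succeq B$ when $A-B$ is positive semidefinite. The vector of ones is $\mathbf 1$, $[p]=\{1,\dots,p\}$, and $0^0=0$. A graph is identified with its edge set and its adjacency matrix. Estimators are symmetric and may be randomized. The constants $c,C$ do not depend on $n,p,c_0$ or $f$.

For an estimate $A$ of $\Sigma$, a pair $j<l$ with $a_{jl}\ne0$ is a false positive if $\sigma_{jl}=0$, and a true positive otherwise. Their numbers are FP and TP, and the false discovery proportion is $\mathrm{FP}/\max(1,\mathrm{FP}+\mathrm{TP})$. For an integer $f\ge0$, define
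$$
\begin{aligned}
\mathcal A_f(\Sigma)&=\{A\succeq0:\ \text{each row of }A\text{ has at most }f\text{ false positives}\},\\
\mathcal A_f^+(\Sigma)&=\{A\succeq0:\ \mathrm{FP}\le f(p+\mathrm{TP})\}.
\end{aligned}
$$
The second set contains the first. It also contains every $A\succeq0$ whose false discovery proportion is at most $f/(f+1)$.

Section 2 describes the correction and Section 3 states the results. Section 4 constructs the models behind the lower bounds, and Section 5 concludes. All proofs are in the Supplementary Materials at the end.

## 2 Methodology

Small entries can jointly be responsible for positive definiteness. Instead of deleting all of them, we replace them by a few larger entries with nearly the same quadratic form.

**Lemma 1 (Rounding).** *Let $E$ be a symmetric $p\times p$ matrix with zero diagonal and absolute row sums at most $\rho$. For every integer $f\ge0$ there is a symmetric $F$, with at most $f$ nonzero entries per row and vanishing wherever $E$ does, such that*
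$$
\|F-E\|_2\le\frac{144\rho}{\sqrt{f+1}},\qquad \frac1p\|F-E\|_F^2\le\frac{6000\rho^2}{f+1}.
$$

**Algorithm 1 (applied at each $u$).** The inputs are a pilot $\widehat\Sigma$, a tolerance $\lambda>0$ and a budget $f$.

1. Set $\mathcal W=\{(j,l):j\ne l,\ |\widehat\sigma_{jl}|\le2\lambda\}$.
2. Among matrices $S\succeq0$ with $\|S-\widehat\Sigma\|_{\max}\le\lambda$, minimize $\rho=\max_j\sum_{l:(j,l)\in\mathcal W}|s_{jl}|$. If there is no such matrix, return $I$.
3. Let $E$ agree with $S$ on $\mathcal W$ and vanish elsewhere. Take $F$ from Lemma 1.
4. Return $\widehat\Sigma_f=S-E+F+(\|F-E\|_2+\lambda)I$.

Ties are broken by a fixed rule. The output is positive definite, because Step 4 gives $\widehat\Sigma_f\succeq S+\lambda I$. Neither $q$ nor $c_0$ is needed. Step 2 is a semidefinite program. Step 3 can be done by finite search, and we make no claim about its running time.

## 3 Theory

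Define
$$
r_n=\Big(\frac{\log p}{n}\Big)^{1/(d+2)},\qquad R_n=\min\{c_0r_n^{1-q},1\},\qquad \kappa_n=R_n/r_n .
$$
We call $\kappa_n$ the effective row sparsity. It equals $c_0$ when $q=0$ and $c_0r_n\le1$. We allow $d=0$, which is the static problem.

### Regularity Conditions

**(a)** $U$ is uniform on $[0,1]^d$. For all $u$ and $j$, $\sigma_{jj}(u)<M_1$ and $\sum_l|\sigma_{jl}(u)|^q\le c_0$.

**(b)** The entries of $\mathbb E(Y\mid u)$ and $\mathbb E(YY^\top\mid u)$ are $C_L$-Lipschitz with respect to $\|\cdot\|_\infty$, and $|\mathbb E(Y_j\mid u)|\le M_1$.

**(c)** For every $i\ge2$, the $i$th conditional central moment of each $Y_j$ and each $Y_jY_l$ is at most $i!\,C_B^i/2$ in absolute value.

**(d)** $d$ and $q$ are fixed, $p\ge n$, $\log p/n\to0$, $c_0=c_0(p)\ge10$ and $\kappa_n\le p^{1/3}$.

Let $\mathcal P$ be the class of laws satisfying (a)–(c). These are the distributional conditions of Yu et al. (2025), with an explicit bound on the means. We fix $M_1\ge2$ and $C_L\ge1$, and take $C_B$ large enough that (c) holds for centered Gaussian vectors with variances at most 2. The last inequality in (d) is automatic for $d\ge1$, since then $\kappa_n\le1/r_n\le n^{1/3}$.

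**Theorem 1 (Lower bound for all estimators).** *Under Condition (d), there is $c>0$ such that the following holds for large $n$. Fix $u_0\in[0,1]^d$, an integer $f\ge0$ and any estimator $\widetilde\Sigma$ of $\Sigma=\Sigma(u_0)$. There is a centered, conditionally Gaussian law in $\mathcal P$, with all eigenvalues of every $\Sigma(u)$ in $[cR_n,3]$, under which both statements below hold with probability at least $1-1040p^{-1/12}$.*

*(i) $\|\widetilde\Sigma-\Sigma\|_{\max}\ge cr_n$ and $p^{-1}\|\widetilde\Sigma-\Sigma\|_F^2\ge cr_nR_n$.*

*(ii) If $\widetilde\Sigma\in\mathcal A_f^+(\Sigma)$, then*
$$
\|\widetilde\Sigma-\Sigma\|_{\max}\ge\frac{cR_n}{f+1},\qquad
\frac1p\|\widetilde\Sigma-\Sigma\|_F^2\ge\frac{cR_n^2}{f+1}.
$$

Part (i) is the usual unconstrained bound, included for comparison. Part (ii) exceeds it by the factor $\kappa_n/(f+1)$ in both losses.

**Theorem 2 (Uniform accuracy of the corrected estimator).** *Let $0<\lambda\le1$ and $R=c_0\lambda^{1-q}$. Under Conditions (a)–(d), at every $u$ where $\|\widehat\Sigma-\Sigma\|_{\max}\le\lambda$, we have $\widehat\Sigma_f\in\mathcal A_f(\Sigma)$, $\|\widehat\Sigma_f-\Sigma\|_2\le CR$, and*
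$$
\|\widehat\Sigma_f-\Sigma\|_{\max}\le C\Big(\lambda+\frac R{\sqrt{f+1}}\Big),\qquad
\frac1p\|\widehat\Sigma_f-\Sigma\|_F^2\le C\Big(\lambda R+\frac{R^2}{f+1}\Big).
$$
*The positive definite matrix $S+\lambda I$, and the matrix $S-E$, which has no false positives, both satisfy these error bounds without the terms involving $f$.*

*For large $n$, a histogram pilot satisfies the hypothesis at all $u$ simultaneously, with $\lambda=Cr_n$ and probability at least $1-p^{-1}$.*

With the forest as pilot, $f=0$ gives the bounds that Yu et al. (2025) obtain for their modified estimator. Larger budgets improve both bounds, and $f\asymp c_0\lambda^{-q}$ removes the Frobenius loss.

Call $\psi_n$ *attainable* under a requirement if, with probability tending to one uniformly over $\mathcal P$, some estimator meets the requirement and has loss at most $C\psi_n$ at every $u$. Call it *optimal* if, in addition, no $o(\psi_n)$ is attainable.

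**Corollary 1 (Optimal rates).** *Assume Condition (d).*

*(i) Suppose $c_0r_n^{1-q}\le1$. Under either $\mathcal A_f$ or $\mathcal A_f^+$, and for every sequence $f=f_n$, the optimal rate for $p^{-1}\|\cdot\|_F^2$ is*
$$
c_0r_n^{2-q}+\frac{c_0^2r_n^{2-2q}}{f+1}.
$$
*For bounded $f$, the optimal max-norm rate is $c_0r_n^{1-q}$.*

*(ii) Suppose $\kappa_n\to\infty$. Every positive semidefinite estimator attaining either rate in Theorem 1(i) has false discovery proportion tending to one in probability along some sequence of laws in $\mathcal P$.*

*(iii) Suppose $c_0r_n^{1-q}\asymp1$ and $f$ is bounded. No vanishing max-norm or per-row Frobenius rate is attainable under $\mathcal A_f^+$, even if all eigenvalues are restricted to $[\epsilon,3]$ for a small fixed $\epsilon>0$. Thresholding remains consistent in both losses.*

Two familiar assumptions remove the conflict. One is a lower bound on the smallest eigenvalue. A bound of $Cc_0r_n^{1-q}$ makes $S-E$ positive definite, whereas a bound of $cR_n$ leaves Theorem 1 intact. The other is a minimum signal strength, under which $|\sigma_{jl}(u)|\ge\tau>0$ whenever $\sigma_{jl}(u)\ne0$. For continuous entries this makes $\{u:\sigma_{jl}(u)\neq0\}$ both open and closed, so it excludes every model whose support varies with $u$.

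For growing $f$, Theorems 1 and 2 leave the max-norm gain between $\sqrt{f+1}$ and $f+1$. The next result shows that the square root is correct in a range of sparsity levels.

**Theorem 3 (Max-norm lower bound for growing budgets).** *Assume Condition (d), $q=0$ and $c_0^2\le n^{1/(d+2)}$. There is $c>0$ such that the following holds whenever $f+1\le c\,c_0/\log c_0$. For every $u_0$ and every estimator $\widetilde\Sigma$ of $\Sigma=\Sigma(u_0)$, some centered, conditionally Gaussian law in $\mathcal P$ satisfies*
$$
P\Big(\widetilde\Sigma\in\mathcal A_f(\Sigma),\ \ \|\widetilde\Sigma-\Sigma\|_{\max}\le\frac{c\,c_0\,n^{-1/(d+2)}}{\sqrt{f+1}\,(\log c_0)^{3/2}}\Big)\le\frac34 .
$$

For $p$ polynomial in $n$, this matches Theorem 2 up to logarithms. It also reveals an abrupt transition. At a budget of order $c_0/\log c_0$, the error is still $\sqrt{c_0}\,r_n$ up to logarithms. At $f\ge c_0$ it is of order $r_n$. Indeed, among positive semidefinite matrices with at most $c_0$ nonzero entries per row, the one nearest to the pilot in max norm lies in $\mathcal A_f(\Sigma)$ and is within $2\lambda$ of $\Sigma$.

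## 4 Least Favorable Covariance Models

Let $\phi_s(u)=(1-\|u-u_0\|_\infty/s)_+$, with $\phi_s\equiv1$ when $d=0$. In each model, $\eta\le1/25$ is a small positive constant depending only on $d$.

### Model 1: A hidden graph

By Friedman (2008), for all large $p$ there is a 4-regular graph $G$ on $[p]$ whose second largest adjacency eigenvalue is at most $3.5$. Put $L=I-G/4$. Then $L\mathbf 1=0$, and the other eigenvalues of $L$ lie in $[1/8,2]$. Set
$$
D=\lfloor\kappa_n/4\rfloor,\qquad h=\lfloor pD/4\rfloor,\qquad a=\eta r_n,\qquad t=aD/10 .
$$
Let $\mathcal H_i$ be the set of graphs on $[p]$ with $i$ edges, maximum degree at most $D$, and no edge in common with $G$. Fix $H_0\in\mathcal H_h$. Under $P_H$, the response is centered Gaussian with conditional covariance
$$
\Sigma_H(u)=L-tI+a\big\{\phi_{r_n}(u)H+(1-\phi_{r_n}(u))H_0\big\}.
$$

The known part $L-tI$ has the negative eigenvalue $-t$, where $t\asymp R_n$. At $u_0$, the weak edges of $H$ restore positivity, but the data reveal almost none of their locations. A positive semidefinite estimate must therefore place the missing mass on other entries.

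### Model 2: Hidden signs

Let $m=\lfloor c_0/3\rfloor$, $g=41(f+1)$ and $N=\lceil50g\log m\rceil$. Take $V\in\{\pm1\}^{m\times N}$, with rows $v_j$, from Lemma 4 below. Set
$$
a=\eta(n\log m)^{-1/(d+2)},\qquad b=a/\sqrt{6N\log m}.
$$
For signs $\xi=(\xi_{jl})_{j<l\le m}$, let $\Xi$ be the symmetric matrix with zero diagonal and entries $\xi_{jl}b\langle v_j,v_l\rangle$. Given $U=u$, draw independently
$$
Z\sim N(0,I_m+\phi_a(u)\Xi),\qquad W\sim N(0,I_N),\qquad W'\sim N(0,I_m).
$$
Put $X=\sqrt b\,(VW+W')$. Under $P_\xi$, the response is $(Z+X,Z-X,W)$, padded to length $p$ with independent standard normals. For $j<l$ and $\epsilon,\epsilon'\in\{\pm1\}$,
$$
\operatorname{Cov}(Z_j+\epsilon X_j,\ Z_l+\epsilon'X_l\mid u_0)=b\langle v_j,v_l\rangle(\xi_{jl}+\epsilon\epsilon'). \tag{1}
$$
Reporting this entry amounts to guessing that $\xi_{jl}=\epsilon\epsilon'$. The observed factors $W$ force an accurate positive semidefinite estimate to make many such guesses.

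## 5 Conclusion

The sparsity factor lost by Yu et al. (2025) when they enforce positive definiteness cannot be recovered while the false discovery proportion stays away from one. Allowing $f$ false positives per row divides the excess squared Frobenius error by order $f+1$, and no method does better.

Our results concern this factor and do not assert that the forest's own entrywise rate is sharp. For growing $f$, we have not determined the logarithmic factors in the max-norm rate, or that rate in general outside the range of Theorem 3.

## Supplementary Materials

### S.1 Changing one entry

**Lemma 2.** *For $i=0,1$, let $P_i$ be the law of $n$ observations with $U$ uniform and $Y\mid u\sim N(0,\Sigma_i(u))$. Suppose the diagonal entries of $\Sigma_0(u)^{-1}$ are at most 17. Suppose $\Sigma_1-\Sigma_0$ vanishes except in one symmetric pair of off-diagonal entries, where it is bounded in absolute value by $s$ and supported on a set of volume at most $v$. If $\beta\ge1$, $68\beta s\le1$ and $T>0$, then every statistic $w\in[0,1]$ satisfies*
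$$
\mathbb E_1w\le T\,\mathbb E_0w+T^{-\beta}\exp\{2nv(34\beta s)^2\}.
$$

*Proof.* The columns of $\Sigma_0(u)^{-1/2}$ have squared length at most 17. Hence the eigenvalues $\gamma_i$ of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ satisfy $\sum_i\gamma_i^2\le(34s)^2$. Given $u$, the $\beta$th moment under $P_1$ of the likelihood ratio of one observation is
$$
\prod_i(1+\gamma_i)^{-\beta/2}(1-\beta\gamma_i)^{-1/2}
\le\exp\Big(\beta^2\sum_i\gamma_i^2\Big)\le1+2(34\beta s)^2 .
$$
Here we used $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. The moment equals one outside a set of volume $v$. So the full likelihood ratio $\Lambda$ satisfies $\mathbb E_1\Lambda^\beta\le\exp\{2nv(34\beta s)^2\}$. Now use $\mathbb E_1w\le T\mathbb E_0w+P_1(\Lambda>T)$ and Markov's inequality. ∎

### S.2 Proof of Theorem 1

We use Model 1. For large $n$ we have $\kappa_n\ge10$, so
$$
D\ge\max(2,\kappa_n/8),\qquad h\ge pD/8,\qquad \eta R_n/80\le t\le10^{-3}.
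$$

**Step 1: counting graphs.** A graph in $\mathcal H_i$ with $i<h$ has at most $p/2$ vertices of degree $D$. It can therefore be extended to a member of $\mathcal H_{i+1}$ in at least $(p/4)(p/2-5-D)\ge p^2/16$ ways. Thus $\mathcal H_h$ is nonempty. Each of its members arises from $h$ members of $\mathcal H_{h-1}$, so
$$
|\mathcal H_{h-1}|/|\mathcal H_h|\le16h/p^2\le\kappa_n/p. \tag{2}
$$

**Step 2: the models belong to $\mathcal P$.** Let $H\in\mathcal H_{h-1}\cup\mathcal H_h$. Then $\|aH\|_2\le10t$ and
$$
a\mathbf 1^\top H\mathbf 1/p\ge a(D/2-4/p)\ge4.5t .
$$
Write $x=\alpha\mathbf 1/\sqrt p+y$ with $y\perp\mathbf 1$. Using $20|\alpha|\|y\|\le2.5\alpha^2+40\|y\|^2$, we obtain
$$
\begin{aligned}
x^\top(L-tI+aH)x&\ge3.5t\alpha^2-20t|\alpha|\|y\|+(1/8-11t)\|y\|^2\\
&\ge t\alpha^2+\|y\|^2/16 .
\end{aligned}
$$
The same bound holds for $\Sigma_H(u)$, which is a convex combination of two such matrices. Its eigenvalues therefore lie in $[t,3]$. The diagonal entries of its inverse are at most $16+1/(pt)\le17$, because $pt\to\infty$.

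The variances equal $1-t$, and all entries are $\eta$-Lipschitz. Each row satisfies
$$
\sum_l|\sigma_{jl}(u)|^q\le5+2Da^q\le5+c_0/2\le c_0 .
$$
This verifies (a)–(c).

**Step 3: the weak edges cannot be located.** Let $\bar P$ be the joint law under which $H$ is uniform on $\mathcal H_h$ and the data follow $P_H$.

**Lemma 3.** *Let $w_e\in[0,1]$ be statistics indexed by unordered pairs, with $\sum_ew_e\le12\kappa_np$ always. Then*
$$
\bar P\Big(\sum_{e\in H}w_e\ge p/40\Big)\le520p^{-1/12}.
$$

*Proof.* Apply Lemma 2 to $P_{H-e}$ and $P_H$ with $s=a$, $v=(2r_n)^d$, $\beta=2$ and $T=p^{1/4}$. Since $nva^2=2^d\eta^2\log p$, a small $\eta$ makes the exponential at most $p^{1/12}$. Thus, for $e\in H$,
$$
\mathbb E_Hw_e\le p^{1/4}\mathbb E_{H-e}w_e+p^{-5/12}. \tag{3}
$$
The map $(H,e)\mapsto(H-e,e)$ is injective. Summing (3), then using (2) and $\kappa_n\le p^{1/3}$, gives
$$
\bar{\mathbb E}\sum_{e\in H}w_e\le p^{1/4}\frac{|\mathcal H_{h-1}|}{|\mathcal H_h|}\,12\kappa_np+hp^{-5/12}\le13p^{11/12}.
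$$
Markov's inequality completes the proof. ∎

**Step 4: part (i).** Let $\mathcal S'=\{e\notin G:|\widetilde\sigma_e|>a/2\}$. Apply Lemma 3 to $w_e=\mathbb I\{e\in\mathcal S',\,|\mathcal S'|\le2h\}$. If $|\mathcal S'\triangle H|\le h/2$, then $\sum_{e\in H}w_e\ge h/2\ge p/40$. So, outside an event of probability $520p^{-1/12}$, more than $h/2$ pairs have error at least $a/2$. This gives
$$
\|\widetilde\Sigma-\Sigma\|_{\max}\ge a/2,\qquad \|\widetilde\Sigma-\Sigma\|_F^2\ge ha^2/4\ge\eta^2p\,r_nR_n/256 .
$$

**Step 5: part (ii).** If $f>\kappa_n$, then (ii) follows from (i). Assume $f\le\kappa_n$. Let $\mathcal S$ be the set of pairs reported by $\widetilde\Sigma$, and put
$$
K=6(f+1)p,\qquad w_e=\mathbb I\{e\in\mathcal S\}\min(1,K/|\mathcal S|).
$$
By Lemma 3, $\sum_{e\in H}w_e<p/40$ outside a second event of probability $520p^{-1/12}$. Suppose this inequality holds and $\widetilde\Sigma\in\mathcal A_f^+(\Sigma)$.

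The true off-diagonal support at $u_0$ is $G\cup H$, and $G$ has $2p$ edges. Hence
$$
|\mathcal S|=\mathrm{FP}+\mathrm{TP}\le(f+1)(3p+|\mathcal S\cap H|).
$$
If $|\mathcal S|>K$, this forces $|\mathcal S\cap H|>|\mathcal S|/\{2(f+1)\}$. Then $\sum_{e\in H}w_e>3p$, a contradiction. Therefore $|\mathcal S|\le K$ and $|\mathcal S\cap H|<p/40$.

Let $J$ consist of the diagonal positions and both orderings of each pair in $\mathcal S\cup G$. Then $|J|\le17(f+1)p$, and $\widetilde\Sigma$ vanishes outside $J$. Since $L\mathbf 1=0$ and $a\le10t$,
$$
\sum_J\widetilde\sigma_{jl}=\mathbf 1^\top\widetilde\Sigma\mathbf 1\ge0,\qquad
\sum_J\sigma_{jl}=-tp+2a|\mathcal S\cap H|\le-tp/2 .
$$
The errors on $J$ thus sum to at least $tp/2$. Averaging and the Cauchy–Schwarz inequality give
$$
\|\widetilde\Sigma-\Sigma\|_{\max}\ge\frac t{34(f+1)},\qquad
\frac1p\|\widetilde\Sigma-\Sigma\|_F^2\ge\frac{t^2}{68(f+1)} .
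$$
The total exceptional probability under $\bar P$ is at most $1040p^{-1/12}$, so the same is true under at least one $P_H$. ∎

**Remark.** The construction also applies at any coarser accuracy $\lambda\in[r_n,1/10]$, such as that of the forest. Replace $r_n$ by $\lambda$ in the definitions of $R_n$, $\kappa_n$ and Model 1. The fixed pilot $L-tI$ is within $\lambda$ of every $\Sigma_H(u_0)$. For a function of this pilot the weights $w_e$ do not depend on the data, so (3) is immediate and the rest of the proof is unchanged. Thus, when $c_0\lambda^{1-q}\le1$, no correction relying only on the entrywise guarantee improves the Frobenius bound of Theorem 2, or its max-norm bound for bounded $f$.

### S.3 Proofs of Lemma 1, Theorem 2 and Corollary 1

We use Theorem 1.4 of Kyng et al. (2020). *For independent, finitely supported real random variables $\zeta_e$ and vectors $z_e$, there are values $y_e$ in the supports of the $\zeta_e$ such that*
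$$
\Big\|\sum_e(y_e-\mathbb E\zeta_e)z_ez_e^\top\Big\|_2\le4\Big\|\sum_e\operatorname{Var}(\zeta_e)(z_ez_e^\top)^2\Big\|_2^{1/2}.
$$

*Proof of Lemma 1.* We may assume $\rho>0$. Put $\delta=81\rho/(f+1)$. For each pair $e=\{j<l\}$ with $x_e=|E_{jl}|>0$, let $z_e$ have entry 1 at $j$, entry $\operatorname{sign}(E_{jl})$ at $l$, and zeros elsewhere. Let $\zeta_e$ be the unbiased random rounding of $x_e$ to an adjacent multiple of $\delta$. Then
$$
\operatorname{Var}(\zeta_e)\le\delta x_e,\qquad (z_ez_e^\top)^2=2z_ez_e^\top,\qquad \Big\|\sum_ex_ez_ez_e^\top\Big\|_2\le2\rho .
$$
The cited theorem gives nonnegative multiples $y_e$ of $\delta$ such that $\Delta=\sum_e(y_e-x_e)z_ez_e^\top$ satisfies
$$
\|\Delta\|_2\le8\sqrt{\delta\rho}=72\rho/\sqrt{f+1}.
$$

Set $F_{jl}=F_{lj}=\operatorname{sign}(E_{jl})y_e$, with zeros elsewhere. The off-diagonal part of $\Delta$ is $F-E$, so $\|F-E\|_2\le2\|\Delta\|_2$. Also $\Delta_{jj}=\sum_l(|F_{jl}|-|E_{jl}|)$, so the absolute row sums of $F$ are at most $73\rho$. Each row of $F$ therefore has at most $73\rho/\delta<f+1$ nonzero entries. Finally, $\|F-E\|_{\max}\le\delta$ gives $p^{-1}\|F-E\|_F^2\le74\rho\delta\le6000\rho^2/(f+1)$. ∎

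*Proof of Theorem 2.* An off-diagonal position outside $\mathcal W$ has $|\sigma_{jl}|>\lambda$. It cannot be a false positive, and each row has at most $c_0\lambda^{-q}$ such positions. Hence $S-E$ has no false positives and $\widehat\Sigma_f\in\mathcal A_f(\Sigma)$.

On $\mathcal W$ we have $|\sigma_{jl}|\le3\lambda$, so the absolute row sums of $\Sigma$ over $\mathcal W$ are at most $c_0(3\lambda)^{1-q}\le3R$. Since $\Sigma$ is feasible in Step 2, $\rho\le3R$. It follows that both $S-\Sigma$ and $S-E-\Sigma$ have max norm at most $3\lambda$ and absolute row sums at most $2\lambda+2R+6R\le10R$. Their spectral norms are thus at most $10R$, and their squared Frobenius norms are at most $30p\lambda R$. Lemma 1, the triangle inequality and $\lambda\le R$ give all the stated error bounds.

For the pilot, divide $[0,1]^d$ into $\lceil1/r_n\rceil^d\le2^dp$ equal cubes and use the sample covariance in each. The expected count in a cube is at least $2^{-d}r_n^{-2}\log p$. By the Chernoff bound, every count is at least half this value, except with probability $o(p^{-1})$.

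Condition on covariates for which this holds. By (c) and Bernstein's inequality, a cube average of $Y_j$ or $Y_jY_l$ differs from its conditional mean by more than $Cr_n$ with probability at most $2p^{-5}$. There are at most $2^{d+1}p^3$ such averages. By (b), the bias at any point of the cube is at most $C_Lr_n$. Since the means are bounded, a union bound gives $\sup_u\|\widehat\Sigma(u)-\Sigma(u)\|_{\max}\le Cr_n$ with probability at least $1-p^{-1}$. ∎

*Proof of Corollary 1.* Part (i) combines Theorems 1 and 2 with $\mathcal A_f\subseteq\mathcal A_f^+$.

For (ii), take $f=\lfloor c'\kappa_n\rfloor$, with $c'$ so small that the bound in Theorem 1(ii) exceeds the assumed error. Under the laws supplied by that theorem, the estimator lies outside $\mathcal A_f^+$ with probability tending to one. Its false discovery proportion then exceeds $f/(f+1)$, which tends to one.

For (iii), apply Theorem 1 with $R_n\asymp1$. The argument for $S-E$ in Theorem 2 also applies to the histogram pilot hard-thresholded at $2\lambda$, and shows that both of its losses are $O(r_n)$. ∎

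### S.4 Proof of Theorem 3

**Lemma 4.** *Let $m\ge3$, $g\ge1$ and $N\ge50g\log m$ be integers. There is $V\in\{\pm1\}^{m\times N}$ with the following properties.*

*(i) Distinct rows satisfy $|\langle v_j,v_l\rangle|\le\sqrt{6N\log m}$.*

*(ii) If $\|\widetilde V-V\|_{\max}\le1/4$, $\|F\|_{\max}\le1/256$ and $F\succeq\widetilde V\widetilde V^\top/(2m)$, then $F$ has more than $gm$ nonzero entries.*

*Proof.* Choose $V$ uniformly at random. By Hoeffding's inequality, (i) fails with probability at most $1/m$.

Suppose $F$ and $\widetilde V$ violate (ii). Round the entries of $F$ toward zero to multiples of $1/(256m)$, then add $I/256$. Call the result $F'$. It satisfies $F'\succeq F\succeq0$ and $\operatorname{tr}F'\le m/128$. It belongs to a fixed set of at most $\{m^2(2m+1)\}^{gm}\le m^{4gm}$ matrices.

Let $\Pi$ project onto the eigenvectors of $F'$ with eigenvalue above $1/32$. Then $\operatorname{rank}\Pi\le m/4$ and $\|(I-\Pi)\widetilde V\|_2\le\sqrt m/4$. Every column $x$ of $V$ therefore satisfies $\|(I-\Pi)x\|\le\sqrt m/2$, and hence $\|\Pi x\|^2\ge3m/4$.

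Now fix such a $\Pi$. For a uniform sign vector $x$ and an independent standard normal vector $z$,
$$
\mathbb Ee^{\|\Pi x\|^2/4}=\mathbb Ee^{\langle\Pi z,x\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi z\|^2/4}\le2^{m/8}.
$$
Thus $P(\|\Pi x\|^2\ge3m/4)\le e^{-3m/16}2^{m/8}\le e^{-m/10}$. The columns of $V$ are independent, so (ii) fails with probability at most $m^{4gm}e^{-mN/10}\le1/m$. The two failure probabilities sum to less than one. ∎

We use Model 2. For small $c$, the assumptions of the theorem give $N+1\le m/512$, $m^2b\le m^2a\le\eta$ and $2m+N\le c_0\le p$. By Lemma 4(i), $\|\Xi\|_{\max}\le a$, so $\|\Xi\|_2\le1/2$. The covariance matrix of the response has at most $c_0$ nonzero entries per row, variances below 2, and 1-Lipschitz entries. Hence the model belongs to $\mathcal P$ for every $\xi$.

Put $\delta=bm/512$. By the definitions of $a$, $b$ and $N$,
$$
\delta\ge\frac{c\,c_0\,n^{-1/(d+2)}}{\sqrt{f+1}\,(\log c_0)^{3/2}} .
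$$
Let $\mathcal E$ be the event that $\widetilde\Sigma\in\mathcal A_f(\Sigma)$ and $\|\widetilde\Sigma-\Sigma\|_{\max}\le\delta$. Let $\mathcal S$ be the set of pairs $\{j,l\}\subset[m]$ for which $\widetilde\Sigma$ reports at least one of the four entries in (1). Put $K=20(f+1)m$.

**Step 1: on $\mathcal E$, $|\mathcal S|>K$.** The linear map $Q$ that recovers $(X,W)$ from the response has absolute row sums equal to one. So the blocks $A_{11},A_{12},A_{22}$ of $Q\widetilde\Sigma Q^\top\succeq0$ are entrywise within $\delta$ of $b(VV^\top+I)$, $\sqrt b\,V$ and $I_N$, respectively.

Since $N\delta\le1$, we have $A_{22}\preceq2I$. Replacing $A_{22}$ by $2I$ and taking a Schur complement gives $A_{11}\succeq A_{12}A_{12}^\top/2$. Set $F=A_{11}/(bm)$ and $\widetilde V=A_{12}/\sqrt b$. Then $F\succeq\widetilde V\widetilde V^\top/(2m)$, and
$$
\|F\|_{\max}\le\frac{N+1}m+\frac1{512}\le\frac1{256},\qquad
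\|\widetilde V-V\|_{\max}\le\frac{m\sqrt b}{512}\le\frac14 .
$$
By Lemma 4(ii), $F$ has more than $41(f+1)m$ nonzero entries. It has at most $m+2|\mathcal S|$, so $|\mathcal S|>K$.

**Step 2: many guesses are wrong.** For $e\in\mathcal S$, take the first reported entry in (1), in a fixed order, and set $\widehat\xi_e=\epsilon\epsilon'$. If $\widehat\xi_e\ne\xi_e$, that entry is a false positive. Define $w_e=\mathbb I\{e\in\mathcal S\}\min(1,K/|\mathcal S|)$ and
$$
B_+=\sum_ew_e\mathbb I\{\widehat\xi_e=\xi_e\},\qquad B_-=\sum_ew_e\mathbb I\{\widehat\xi_e\ne\xi_e\}.
$$
We always have $B_++B_-\le K$. On $\mathcal E$, equality holds by Step 1. On that event the first $2m$ coordinates also contain at most $fm$ false positive pairs, so $B_-\le K/20$ and $B_+\ge0.95K$.

The data are a function of $(U_i,Z_i)_{i\le n}$ and of independent noise whose law does not depend on $\xi$. After averaging over that noise, Lemma 2 applies to the law of $(U,Z)$. Let $\xi^e$ be $\xi$ with the sign at $e$ reversed, and take $s=2a$, $v=(2a)^d$, $T=2$ and $\beta=2\log_2m$. For small $\eta$, the bound $m^2a\le\eta$ gives $68\beta s\le1$, and the identity $na^{d+2}=\eta^{d+2}/\log m$ makes the exponential in the lemma at most $m$. Hence
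$$
\mathbb E_\xi\big[w_e\mathbb I\{\widehat\xi_e=\xi_e\}\big]\le2\,\mathbb E_{\xi^e}\big[w_e\mathbb I\{\widehat\xi_e\ne\xi^e_e\}\big]+1/m .
$$
Summing over $e$ and averaging over uniform $\xi$ gives
$$
\bar{\mathbb E}B_+\le2\bar{\mathbb E}B_-+m/2\le2\bar{\mathbb E}B_-+K/40 .
$$
Let $\theta$ be the average of $P_\xi(\mathcal E)$ over $\xi$. Dividing by $K$, we obtain
$$
0.95\,\theta\le2(0.05+1-\theta)+0.025,
$$
so $\theta<3/4$. Some $\xi$ therefore satisfies $P_\xi(\mathcal E)\le3/4$. ∎
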